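# A sharp threshold for computing controlled invariant ellipsoids of affine hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the ellipsoidal method of Legat, Tabuada and Jungers can be improved. The task is to find one controlled invariant ellipsoid per node of an affine hybrid system with polytopic safe sets, autonomous switching and unconstrained inputs. Suppose that some solution tolerates a dilation by $a$ in the invariance condition and by $b$ in the safety condition, and that a point of each of its ellipsoids is known. If $a^{-2}+b^{-2}\le 1$, one semidefinite program finds controlled invariant ellipsoids. For every fixed pair with $a^{-2}+b^{-2}>1$, finding any is NP-hard, already in a state dimension that depends only on $(a,b)$. If the points are not given, the task is NP-hard for all fixed $a$ and $b$. Without margins, existence is $\exists\mathbb R$-complete for planar single-input systems. Finally, without margins and in unbounded dimension, it is NP-hard to tell systems with controlled invariant ellipsoids from systems that no controller can keep safe.

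**Keywords:** Set Invariance; Hybrid Systems; LMIs; Hardness of Approximation.

## 1. Introduction

A controller for a safety-critical system must keep the state admissible forever. The usual certificate is a *controlled invariant* set: a set of admissible states from which the next state can always be placed in the set again; see Blanchini (1999). Ellipsoids are attractive certificates because, for linear systems and sets centered at the origin, they can be found by semidefinite programming (Boyd et al., 1994).

Legat, Tabuada and Jungers (2018) extend this approach to *affine hybrid* systems and to ellipsoids with free centers. They eliminate the input by a projection and apply the S-procedure to dual cones. Their program becomes convex after two choices. First, the user supplies a point inside each unknown ellipsoid. Second, the S-procedure multipliers, one per transition, are fixed; in their experiments, all are set to 1. The method was later extended to polynomial sets (Legat, Tabuada and Jungers, 2020) and, for linear dynamics, to piecewise semi-ellipsoids (Legat, Raković and Jungers, 2020).

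Fixing a scalar multiplier, or finding it by line search, is an old device. It goes back to the bound of Schweppe (1968) on a sum of ellipsoids. Abedor et al. (1996) use it for peak-to-peak gains, and Yoon et al. (2019) and Della Rossa et al. (2022) use it for switched affine systems. One may hope that choosing the multipliers separately, or using a different algorithm, would give better guarantees.

The hardness results that we know of do not settle this question. Toker and Özbay (1995) treat general bilinear matrix inequalities. Villanueva and Houska (2026) show that verifying controlled invariance of a polytope given by inequalities is coNP-complete. Neither result concerns the existence of invariant ellipsoids.

In this paper, we measure the slack of a solution by two *margins* $a,b\ge1$. Each ellipsoid dilated by $a$ can still be steered into the next one, and each ellipsoid dilated by $b$ is still safe. When the points are supplied, the boundary of tractability is the curve
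$$\frac1{a^2}+\frac1{b^2}=1 .$$

Section 2 sets up the problem. In Section 3.1, we show that one common multiplier suffices if $a^{-2}+b^{-2}\le1$. The resulting program is solvable in polynomial time if the inequality is strict and the ellipsoids contain balls of at least inverse-exponential radius around the supplied points. Section 3.2 contains our main result: if $a^{-2}+b^{-2}>1$, finding controlled invariant ellipsoids is NP-hard. In Section 3.3, we show that no constant margins make up for not knowing the points. In Section 3.4, we show that the problem without margins is $\exists\mathbb R$-complete with two states per node and one input.

These lower bounds concern ellipsoids. Section 4 gives one for sets of any shape, without margins and in unbounded dimension, and applies it to model predictive control.

## 2. Controlled Invariant Ellipsoids

This section recalls the model, defines the margins and introduces the transitions used in our constructions.

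### 2.1 Affine hybrid control systems

**Definition 1.** A *hybrid control system* (HCS) consists of finitely many nodes $q$, each with a bounded polyhedral *safe set* $\mathcal P_q\subseteq\mathbb R^{n_q}$, and finitely many transitions $q\to_\sigma q'$ with dynamics
$$x^+=A_\sigma x+B_\sigma u+c_\sigma .$$
The input $u$ is unconstrained. All data are rational, and each $\mathcal P_q$ is given by inequalities $g^\top x\le\gamma$ with $g\ne0$.

**Definition 2.** A transition *steers* $\mathcal C$ into $\mathcal C'$ if every $x\in\mathcal C$ has an input for which $x^+\in\mathcal C'$. Nonempty sets $\mathcal C_q\subseteq\mathcal P_q$ are *controlled invariant* if every transition $q\to_\sigma q'$ steers $\mathcal C_q$ into $\mathcal C_{q'}$.

Thus the controller sees the transition but does not choose it. Legat et al. (2018) move input constraints into the safe sets of a larger system and compute their ellipsoids for that system. Definition 1 describes the outcome of this step.

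### 2.2 Margins

Let $\mathbb B$ be the unit ball of the Euclidean norm $|\cdot|$. An ellipsoid at node $q$ is a set $\mathcal E_q=\xi_q+Q_q^{1/2}\mathbb B$ with $Q_q\succeq0$. We write
$$\|y\|_q=\sqrt{y^\top Q_qy},\qquad t\cdot\mathcal E_q=\xi_q+tQ_q^{1/2}\mathbb B .$$
Flat ellipsoids are allowed. All the ellipsoids that we exhibit are full-dimensional, so our lower bounds hold under either convention.

**Definition 3.** Let $a,b\ge1$. Ellipsoids $(\mathcal E_q)$ have *margins* $(a,b)$ if every transition $q\to_\sigma q'$ steers $a\cdot\mathcal E_q$ into $\mathcal E_{q'}$, and $b\cdot\mathcal E_q\subseteq\mathcal P_q$ for every $q$. They are *anchored* if each contains the origin.

Margins $(1,1)$ mean controlled invariance, and larger margins imply smaller ones. Anchoring expresses that a point of each ellipsoid is known, since a translation moves that point to the origin. The centers remain unknown.

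The next lemma is the dual invariance condition of Legat et al. (2018), written with support functions.

**Lemma 1.** *The ellipsoids have margins $(a,b)$ if and only if two conditions hold. For every transition $q\to_\sigma q'$, with $\delta=A_\sigma\xi_q+c_\sigma-\xi_{q'}$,*
$$a\|A_\sigma^\top y\|_q+|\delta^\top y|\le\|y\|_{q'}\qquad\forall y\in\ker B_\sigma^\top .\tag{1}$$
*For every inequality $g^\top x\le\gamma$ of $\mathcal P_q$,*
$$g^\top\xi_q+b\|g\|_q\le\gamma .\tag{2}$$

*Proof.* The support function of $t\cdot\mathcal E_q$ is $y^\top\xi_q+t\|y\|_q$, which gives (2). Let $E$ be the orthogonal projection onto $\ker B_\sigma^\top$. The steering condition is equivalent to
$$E\big(A_\sigma(a\cdot\mathcal E_q)+c_\sigma\big)\subseteq E\mathcal E_{q'} .$$
Both sides are compact convex subsets of $\ker B_\sigma^\top$. Comparing their support functions at $y$ and $-y$ gives (1). ∎

### 2.3 Links

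**Definition 4.** Let $f\in\mathbb Q^{n_q}$, let $y\in\mathbb Q^{n_{q'}}$ be nonzero, and let $c\ge0$ be rational. The *link* $(q,f)\xrightarrow{c}(q',y)$ is the pair of transitions from $q$ to $q'$ with
$$A=\frac{yf^\top}{|y|^2},\qquad \operatorname{Im}B=y^\perp,\qquad c_\pm=\pm\frac{c\,y}{|y|^2}.$$

Along a link, the controller may choose any next state with $y^\top x^+=f^\top x\pm c$. The switching chooses the sign.

**Lemma 2.** *If both transitions of the link steer $a\cdot\mathcal E_q$ into $\mathcal E_{q'}$, then*
$$a\|f\|_q+c\le\|y\|_{q'} .$$
*The converse holds when $f^\top\xi_q=y^\top\xi_{q'}$.*

*Proof.* Here $\ker B^\top$ is spanned by $y$. The two instances of (1) together read
$$a\|f\|_q+c+|f^\top\xi_q-y^\top\xi_{q'}|\le\|y\|_{q'}.\qquad∎$$

## 3. Computing controlled invariant ellipsoids

### 3.1 A common multiplier

Fix $\lambda\in(0,1)$. Up to normalization and the choice of coordinates, the following semidefinite program is the feasibility part of the program of Legat et al. (2018), with all multipliers equal to $\lambda$.

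**Program 1.** Find $D_q\succeq0$ and $\xi_q$ such that the quadratic forms
$$p_q(y,z)=y^\top D_qy-2z\,\xi_q^\top y-z^2$$
satisfy, for every transition $q\to_\sigma q'$,
$$p_q(A_\sigma^\top y,\ z+c_\sigma^\top y)\le\lambda\,p_{q'}(y,z)\qquad\forall y\in\ker B_\sigma^\top,\ z\in\mathbb R,\tag{3}$$
and, for every inequality $g^\top x\le\gamma$ of $\mathcal P_q$,
$$p_q(-g,\gamma)\le0,\qquad g^\top\xi_q\le\gamma .\tag{4}$$

A solution defines ellipsoids with centers $\xi_q$ and matrices $Q_q=D_q+\xi_q\xi_q^\top$.

**Theorem 1.** *Consider an HCS of encoding length $N$.*

1. *Every solution of Program 1 defines controlled invariant ellipsoids.*
2. *If anchored ellipsoids with margins $(a,b)$ exist and $a^{-2}+b^{-2}\le1$, then Program 1 is feasible for every $\lambda\in[a^{-2},1-b^{-2}]$.*
3. *Fix $a,b$ with $a^{-2}+b^{-2}<1$. Given $0<\rho\le1$, suppose that there are ellipsoids with margins $(a,b)$ that all contain $\rho\mathbb B$. Then controlled invariant ellipsoids can be computed in time polynomial in $N$ and $\log(1/\rho)$.*

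*Proof.* We have $p_q(y,z)=\|y\|_q^2-(z+\xi_q^\top y)^2$. Hence (4) says that $\mathcal E_q\subseteq\mathcal P_q$. The condition $D_q\succeq0$ says that $|\xi_q^\top y|\le\|y\|_q$ for all $y$, that is, $0\in\mathcal E_q$.

For a transition, put $v=\xi_{q'}+\delta/(1-\lambda)$ and
$$\Delta(y)=\|y\|_{q'}^2-\frac{\|A_\sigma^\top y\|_q^2}{\lambda}-\frac{(\delta^\top y)^2}{1-\lambda}.$$
Completing the square in $z$ gives
$$\lambda p_{q'}(y,z)-p_q(A_\sigma^\top y,z+c_\sigma^\top y)=\lambda\Delta(y)+(1-\lambda)(z+v^\top y)^2 .\tag{5}$$
So (3) holds if and only if $\Delta\ge0$ on $\ker B_\sigma^\top$.

*Part 1.* Since $(s+t)^2\le s^2/\lambda+t^2/(1-\lambda)$, the inequality $\Delta\ge0$ implies (1) with $a=1$.

*Part 2.* Let $(\mathcal E_q)$ have margins $(a,b)$. Squaring (1) and dropping the cross term gives
$$a^2\|A_\sigma^\top y\|_q^2+(\delta^\top y)^2\le\|y\|_{q'}^2 .$$
For $t>0$, put $\theta=\max\{1/(\lambda a^2),\,1/((1-\lambda)t^2)\}$. The form $\Delta$ of the dilated family $(t\cdot\mathcal E_q)$ is then
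$$t^2\|y\|_{q'}^2-\frac{t^2\|A_\sigma^\top y\|_q^2}{\lambda}-\frac{(\delta^\top y)^2}{1-\lambda}\ \ge\ (1-\theta)\,t^2\|y\|_{q'}^2 .\tag{6}$$
For $t=b$ we have $\theta\le1$. The ellipsoids $b\cdot\mathcal E_q$ are safe and contain the origin, so they solve Program 1.

*Part 3.* Fix a rational $\lambda\in(a^{-2},1-b^{-2})$ and a number $t$ with $(1-\lambda)^{-1/2}<t<b$. Then $t>1$ and $\theta<1$. Since $Q_q\succeq\rho^2I$, the family $(t\cdot\mathcal E_q)$ satisfies every constraint with slack:

- $D_q=t^2Q_q-\xi_q\xi_q^\top\succeq(t^2-1)\rho^2I$.
- By (2), the two slacks in (4) are at least $(b^2-t^2)\rho^2|g|^2$ and $\rho|g|$.
- The centers lie in the safe sets, so $|v|\le2^{\mathrm{poly}(N)}$. By (6), the form (5) is at least $\rho^22^{-\mathrm{poly}(N)}(|y|^2+z^2)$.

The constraints are affine in $(D_q,\xi_q)$, so the feasible set contains a ball of radius $\rho^22^{-\mathrm{poly}(N)}$. It lies in a ball of radius $2^{\mathrm{poly}(N)}$ around the origin because the safe sets are bounded. The ellipsoid method finds a feasible point within the stated time (Grötschel et al., 1988). ∎

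**Example 1.** The choice $\lambda=1$ has no such guarantee. Take one node with safe set $[-b,b]$ and the two transitions $x^+=\pm1$. The interval $[-1,1]$ has margins $(a,b)$ for every $a$. With $\lambda=1$, the terms in $z^2$ cancel in (3), and the terms in $z$ force both $\xi=1$ and $\xi=-1$.

### 3.2 The threshold cannot be improved

The proof of Theorem 1 discards a cross term and treats all transitions alike. We now show that, unless P = NP, no polynomial-time algorithm does better in the worst case. We use the following consequence of the main theorem of Guruswami and Lee (2015).

**Lemma 3** (Guruswami and Lee). *For all fixed integers $k,l\ge2$, it is NP-hard to distinguish between the following two kinds of $kl$-uniform hypergraphs.*

- *Balanced: some coloring of the vertices with $k$ colors gives every hyperedge at least $l-1$ vertices of each color.*
- *Not 2-colorable: every coloring with two colors leaves some hyperedge monochromatic.*

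We take $k$ to be a large perfect square, $l=k^2$ and $K=k^3$. Thus $\sqrt K$ is an integer. We list the vertices of a hyperedge $h$ as $h(1),\dots,h(K)$.

In a balanced hypergraph, call the vertices of the first color *marked*. Each hyperedge has at least $k^2-1$ marked vertices, and at most $K-(k-1)(k^2-1)=k^2+k-1$. Define
$$\bar r_v=\begin{cases}\sqrt{K/(k^2-1)}&\text{if $v$ is marked},\\ 1/k&\text{otherwise.}\end{cases}$$
A marked vertex has $\sqrt k\le\bar r_v\le\sqrt{2k}$. Every hyperedge satisfies
$$\sum_{i:\ h(i)\text{ marked}}\bar r_{h(i)}^2\ge K,\qquad\sum_i\bar r_{h(i)}^2\le\big(1+O(1/k)\big)K,\qquad\sum_i\bar r_{h(i)}=O\big(K/\sqrt k\big),\tag{7}$$
with absolute implied constants.

These numbers will be semi-axes. Each is either much larger or much smaller than the offset $c$ of the links, so the discarded cross term is negligible for them. The same cross term will rule out widths of intermediate size, and this forces any solution to choose between long and short axes.

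**Theorem 2.** *Fix $a,b\ge1$ with $a^{-2}+b^{-2}>1$. There is a constant $K$ such that, for HCS whose nodes have dimension $K$, it is NP-hard to distinguish between the following cases.*

- *There are ellipsoids with margins $(a,b)$ that are centered at the origin and contain $K^{-1}\mathbb B$.*
- *There are no controlled invariant ellipsoids, whatever their centers.*

*The safe set is fixed and the dynamics come from a fixed finite list. Only the transition graph varies.*

*Proof.* **Constants.** Choose rationals $\alpha>a$ and $\beta>b$ with $\alpha^{-2}+\beta^{-2}>1$. For $c_0=\alpha/\sqrt{\beta^2-1}$,
$$\beta\sqrt{\alpha^2+c_0^2}-c_0=\alpha\sqrt{\beta^2-1}<\beta .$$
The last inequality is equivalent to $\alpha^{-2}+\beta^{-2}>1$. By continuity, there are rationals $0<c<\mu$ near $c_0$ such that
$$\Gamma\beta<\beta+c,\qquad\text{where }\Gamma=\sqrt{\alpha^2+\mu^2}>1.\tag{8}$$
We take $k$ large in terms of these constants.

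**The system.** Given a $K$-uniform hypergraph, create a node for each hyperedge. Its safe set is
$$\{x\in\mathbb R^K : s^\top x\le\beta\sqrt K\ \text{ for all }s\in\{\pm1\}^K\}.$$
For $1\le i\le K$ and $s\in\{\pm1\}^K$, let
$$y_{i,s}=\alpha e_i+\frac{\mu}{\sqrt K}\sum_{j\ne i}s_je_j .$$
Whenever $h'(i')=h(i)$, including the case $(h',i')=(h,i)$, add the links
$$(h',e_{i'})\xrightarrow{c}(h,y_{i,s})\qquad\text{for all }s.$$
Since $K$ is constant, the construction takes polynomial time.

**A balanced hypergraph gives margins $(a,b)$.** Take $\xi_h=0$ and $Q_h=\operatorname{diag}(\bar r_{h(1)}^2,\dots,\bar r_{h(K)}^2)$. These ellipsoids contain $K^{-1}\mathbb B$. For large $k$, (7) gives
$$b\|s\|_h\le b\sqrt{(1+O(1/k))K}\le\beta\sqrt K,$$
so (2) holds. By Lemma 2, it remains to check that $a\bar r_v+c\le\|y_{i,s}\|_h$ for $v=h(i)$. We have
$$\|y_{i,s}\|_h^2=\alpha^2\bar r_v^2+\frac{\mu^2}{K}\sum_{j\ne i}\bar r_{h(j)}^2 .$$

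If $v$ is marked, then $\|y_{i,s}\|_h\ge\alpha\bar r_v$. This is at least $a\bar r_v+c$ once $(\alpha-a)\sqrt k\ge c$.

If $v$ is not marked, the sum contains all marked vertices of $h$, so $\|y_{i,s}\|_h\ge\mu$ by (7). This is at least $a/k+c$ once $k(\mu-c)\ge a$.

**Controlled invariant ellipsoids give a 2-coloring.** Consider any controlled invariant ellipsoids, and put
$$r_{h,i}=\|e_i\|_h,\qquad m_h=\Big(\frac1K\sum_ir_{h,i}^2\Big)^{1/2}.$$
Safety in the directions $s$ and $-s$ gives $\|s\|_h^2\le\beta^2K$. Averaging over $s$ removes the off-diagonal entries of $Q_h$, so
$$m_h\le\beta.\tag{9}$$
If $h'(i')=h(i)$, Lemma 2 gives $(r_{h',i'}+c)^2\le\|y_{i,s}\|_h^2$ for every $s$. Averaging again,
$$(r_{h',i'}+c)^2\le\alpha^2r_{h,i}^2+\mu^2m_h^2 .\tag{10}$$
Call the position $(h,i)$ *long* if $r_{h,i}>\beta$, and *short* otherwise. We make three observations.

(i) *Every hyperedge has a short position.* This follows from (9).

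(ii) *Every hyperedge has a long position.* Let $i$ maximize $r_{h,i}$, and call the maximum $r$. Then $m_h\le r$, so (10) with $(h',i')=(h,i)$ gives $r+c\le\Gamma r$. By (8), $r\ge c/(\Gamma-1)>\beta$.

(iii) *The positions of a given vertex are all long or all short.* Suppose that $h'(i')=h(i)$, with $(h',i')$ long and $(h,i)$ short. Then (9) and (10) give $\beta+c<r_{h',i'}+c\le\Gamma\beta$, contrary to (8).

By (iii), "long" and "short" define a coloring of the vertices. By (i) and (ii), no hyperedge is monochromatic. The theorem follows from Lemma 3. ∎

**Example 2.** The construction also shows that Theorem 1 is tight for Program 1 without any complexity assumption. Apply it to a single hyperedge with $K$ distinct vertices. The resulting one-node system has a centered ellipsoid with margins $(a,b)$.

The feasible set of Program 1 is convex and invariant under permutations of the coordinates. If it were nonempty, averaging would give a solution in which all $r_{h,i}$ are equal, contrary to (i) and (ii). So Program 1 is infeasible for every $\lambda\in(0,1)$.

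The case $a=b$ can be stated in terms of contraction. Call safe ellipsoids $(\mathcal F_q)$ *$\kappa$-contractive* if every transition $q\to_\sigma q'$ steers $\mathcal F_q$ into $\kappa\cdot\mathcal F_{q'}$.

**Corollary 1.** *Fix $0<\kappa\le1$, and consider HCS that have anchored $\kappa$-contractive ellipsoids. If $\kappa\le1/\sqrt2$, Program 1 is feasible with $\lambda=1/2$. If $\kappa>1/\sqrt2$, finding any controlled invariant ellipsoids is NP-hard.*

*Proof.* The family $(\mathcal F_q)$ is $\kappa$-contractive if and only if the ellipsoids $\mathcal E_q=\kappa\cdot\mathcal F_q$ have margins $a=b=1/\kappa$. The proof of Part 2 of Theorem 1 uses anchoring only through $0\in b\cdot\mathcal E_q=\mathcal F_q$, which gives the first claim. Theorem 2 gives the second. ∎

**Remark 1.** Theorem 2 also holds for one node, that is, for arbitrary switching, if the dimension may grow. Stack the states of all nodes, take the product of the safe sets, and extend the vectors in each link by zeros. In the balanced case, use the block-diagonal matrix with blocks $Q_h$. The derivation of (9) and (10) is unchanged.

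**Remark 2.** The obstruction is specific to ellipsoids. For large $k$ we have $\beta\sqrt K+c\le\alpha\beta\sqrt K$, so the safe sets of our construction are themselves controlled invariant: along a link to $(h,y_{i,s})$, the controller chooses $x^+$ on the axis $e_i$. Sets of arbitrary shape are treated in Section 4.

### 3.3 Unknown interior points

Theorem 1 needs a point in each ellipsoid. This assumption cannot be exchanged for larger constant margins.

**Theorem 3.** *Fix any $a,b\ge1$. There is a constant $K$ such that, for HCS whose nodes have dimension $2K$, it is NP-hard to distinguish between the following cases.*

- *There are ellipsoids with margins $(a,b)$, each containing a ball of radius $1/K$.*
- *There are no controlled invariant ellipsoids.*

*Proof.* We may increase $a$ and $b$ to integers. We reduce again from Lemma 3. Each hyperedge $h$ is a node with state $(x,t)\in\mathbb R^K\times\mathbb R^K$ and safe set
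$$\Big\{(x,t) : |x_i|\le t_i\text{ for all }i,\ \ \sum_it_i\le\frac K{2a}\Big\}.$$
The links are
$$(h,0)\xrightarrow{\sqrt K}\big(h,(s,0)\big)\qquad\text{for all }s\in\{\pm1\}^K,$$
$$\big(h',(e_{i'},0)\big)\xrightarrow{0}\big(h,(ae_i,0)\big)\qquad\text{whenever }h'(i')=h(i).$$

Suppose that the hypergraph is balanced. At node $h$, take the matrix $\operatorname{diag}(\bar r_{h(i)}^2)\oplus k^{-2}I$ and the center $(0,\bar t)$, where $\bar t_i=b(\bar r_{h(i)}+1/k)$. All vectors in the links are orthogonal to the centers, so the converse in Lemma 2 applies. The first links require $\sum_i\bar r_{h(i)}^2\ge K$, which follows from (7). The second links hold with equality. On $b\cdot\mathcal E_h$,
$$|x_i|\le b\,\bar r_{h(i)}\le t_i\le b(\bar r_{h(i)}+2/k).$$
By (7), $\sum_it_i=O(bK/\sqrt k)$, which is at most $K/(2a)$ for large $k$. So the ellipsoids have margins $(a,b)$. All their semi-axes are at least $1/k$.

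Conversely, consider controlled invariant ellipsoids. Let $r_{h,i}=\|(e_i,0)\|_h$, and let $(\bar x,\bar t)$ be the center of $\mathcal E_h$. Adding the safety conditions for $\pm x_i-t_i\le0$ gives
$$2r_{h,i}\le\|(e_i,-e_i)\|_h+\|(-e_i,-e_i)\|_h\le2\bar t_i .$$
The center is safe, so $\sum_ir_{h,i}\le K/(2a)$.

Color a vertex red if $r_{h,i}\ge1$ at one or more of its positions, and blue otherwise. Squaring the inequalities of the first links and averaging over $s$ gives $\sum_ir_{h,i}^2\ge K$. Hence every hyperedge has a red vertex. If all vertices of $h$ were red, the second links would give $r_{h,i}\ge1/a$ for every $i$, contrary to $\sum_ir_{h,i}\le K/(2a)$. So the hypergraph is 2-colorable. ∎

For $a=b=2$, Theorem 1 would solve these instances in polynomial time if suitable points were supplied. Finding such points is therefore itself NP-hard.

### 3.4 Planar systems with one input

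The preceding constructions use a constant but large number of inputs. Without margins, one input suffices. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities.

Abrahamsen et al. (2022) show that the following problem, ETR-INV, is $\exists\mathbb R$-complete: decide whether a list of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.

**Theorem 4.** *Deciding whether an HCS has controlled invariant ellipsoids is $\exists\mathbb R$-complete. This remains true when all nodes are planar, the input is scalar and the safe sets are squares centered at the origin.*

*Proof.* **Membership.** Write $\mathcal E_q=\xi_q+L_q\mathbb B$. Safety is the condition $|L_q^\top g|\le\gamma-g^\top\xi_q$. With $E$ and $\delta$ as in Lemma 1, a transition steers $\mathcal E_q$ into $\mathcal E_{q'}$ if and only if there are $G$ and $v$ with
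$$EA_\sigma L_q=EL_{q'}G,\qquad E\delta=EL_{q'}v,\qquad G\mathbb B+v\subseteq\mathbb B .$$
For necessity, apply the pseudoinverse of $EL_{q'}$ to the inclusion $EA_\sigma L_q\mathbb B+E\delta\subseteq EL_{q'}\mathbb B$.

By the S-lemma (Pólik and Terlaky, 2007), $G\mathbb B+v\subseteq\mathbb B$ holds if and only if, for some $\tau\ge0$, the quadratic polynomial $1-|Gw+v|^2-\tau(1-|w|^2)$ is nonnegative. This means that its coefficient matrix equals $CC^\top$ for some $C$. We obtain an existential formula of polynomial size.

**Hardness.** One node $o$ has safe set $[-1,1]^2$, and all others have safe set $[-6,6]^2$. A *reading* of a node $q$ is a number $\|y\|_q^2$ with $y\in\{e_1,e_2,e_1+e_2,e_1-e_2\}$.

By Lemma 2, a link imposes $\sqrt X+c\le\sqrt Y$, where $Y$ is any reading and $X$ is any reading or zero. Two opposite links with $c=0$ impose $X=Y$. These conditions are necessary for arbitrary centers, and sufficient when all centers are at the origin. We build three operations from them.

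*The constant 1.* At $o$, require the readings at $e_1$ and $e_2$ to be at least 1, and those at $e_1\pm e_2$ to be equal. With the safe set, this forces $Q_o=I$.

*Sums.* Given readings $X$ and $Y$, create a node. Require its readings at $e_1$ and $e_2$ to be $X$ and $Y$, and those at $e_1\pm e_2$ to be equal. Its matrix is then $\operatorname{diag}(X,Y)$, so $X+Y$ is a reading.

*Squares.* Given a reading $X$, create a node and call its reading at $e_1$ $W$. Form $U=W+2X+1$ by sums, and impose $\sqrt W+1\le\sqrt U$. This is equivalent to $W\le X^2$. Next, create a node $q$ whose readings at $e_1$, $e_2$ and $e_1+e_2$ are $W+1$, $2$ and $U+2$. Then
$$Q_q=\begin{bmatrix}W+1&X\\X&2\end{bmatrix}.$$
Add the transition $x^+=x$ from $o$ to $q$. By Lemma 1, it requires $Q_q\succeq I$, and nothing more for centered ellipses. This is equivalent to $W\ge X^2$. Hence $W=X^2$.

Given an instance of ETR-INV, represent each variable $X$ by the reading at $e_1$ of a new node, and impose $1\le2X$ and $X\le2$. Impose the linear equations directly, and write $XY=1$ as $(X+Y)^2=X^2+Y^2+2$. Controlled invariant ellipses then yield a solution of the instance.

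Conversely, take a solution. Give the node of a variable $X$ the matrix $XI$, and the node of a square $W$ the matrix $WI$. Give the other nodes the matrices described above, and center all ellipses at the origin. All the transition conditions hold. Only numbers up to 4 are squared, so every diagonal entry is below 36 and the ellipses are safe. ∎

## 4. Application to Model Predictive Control

Legat et al. (2018) use their ellipsoids as constraints that keep a model predictive controller safe. A designer could use other sets or a longer horizon, and might hope to handle at least all the systems that have controlled invariant ellipsoids. We show that this is also NP-hard.

The construction turns the sequential convexification of 0–1 programs (Balas, 1979; Lovász and Schrijver, 1991) into a game between the controller and the switching.

**Theorem 5.** *For HCS of unbounded dimension, it is NP-hard to distinguish between the following cases.*

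- *There are controlled invariant ellipsoids with the origin in their interiors.*
- *There are no controlled invariant sets of any shape.*

*Proof.* Take a 3-CNF formula in $n$ variables. Write $(i,j)$ for the literal "variable $i$ has value $j$". For $w=(s,y)\in\mathbb R\times\mathbb R^n$, define
$$\ell_{i,1}(w)=y_i,\qquad\ell_{i,0}(w)=s-y_i .$$
Let $\varepsilon=2^{-n}/(3n+2)$. Let $P$ be the polytope defined by $s\le2$, by $\ell_{i,j}(w)\ge-\varepsilon$ for every literal, and by
$$\sum_{(i,j)\in C}\ell_{i,j}(w)\ge s-\varepsilon\qquad\text{for every clause }C.$$

The nodes are $1,\dots,n$. A state has two halves $(w^0,w^1)$, and the safe set of node $i$ is
$$\{(w^0,w^1)\in P\times P : \ell_{i,1}(w^0)\le\varepsilon,\ \ell_{i,0}(w^1)\le\varepsilon\}.$$
For $i<n$, there are two transitions from $i$ to $i+1$, labeled $j=0,1$. Under transition $j$, the controller may choose any next state whose halves add up to $w^j$. One more transition leads from $n$ to 1. It allows any next state whose two $s$-coordinates add up to 1. All these transitions have the form of Definition 1.

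Suppose that $\omega\in\{0,1\}^n$ satisfies the formula. The segment from $0$ to $(1,\omega)$ lies in the interior of $P$, and every $\ell_{i,1-\omega_i}$ vanishes on it. So there is a thin ellipsoid $\mathcal F\subseteq P$ that contains the segment in its interior and on which every $\ell_{i,1-\omega_i}$ is at most $\varepsilon$. Choose $\eta>0$ such that $\eta\mathbb B\subseteq\mathcal F$ and every $\ell_{i,j}$ is at most $\varepsilon$ on $\eta\mathbb B$.

At node $i$, take the ellipsoid with block-diagonal matrix that projects onto $\mathcal F$ in half $\omega_i$ and onto $\eta\mathbb B$ in the other half. It is safe and has the origin in its interior. Both halves of each of its points lie in $\mathcal F$. It also contains every state with a point of $\mathcal F$ in half $\omega_i$ and zero in the other half. On entering node $i$, the controller therefore places $w^j$, or $(1,\omega)$ if $i=1$, in half $\omega_i$ and zero in the other. The ellipsoids are controlled invariant.

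Conversely, suppose that controlled invariant sets exist, and let the controller remain in them. Start just after the transition from $n$ to 1. At node $i$, let $w_i=w^{j_i}$ be a half with the larger $s$-coordinate, and take transition $j_i$ if $i<n$. The $s$-coordinate of $w_n$ is then at least $2^{-n}$.

The difference $w_i-w_{i+1}$ is the other half at node $i+1$, so it lies in $P$. Hence each form $\ell$ increases by at most $\varepsilon$ from $w_i$ to $w_{i+1}$. Safety at node $i$ gives $\ell_{i,1-j_i}(w_i)\le\varepsilon$, and therefore $\ell_{i,1-j_i}(w_n)\le n\varepsilon$.

If the assignment $(j_1,\dots,j_n)$ violated a clause, the inequality of that clause at $w_n$ would give $2^{-n}-\varepsilon\le3n\varepsilon$. This contradicts the choice of $\varepsilon$, so the formula is satisfiable. ∎

If a controller keeps one of these systems safe from some initial state against every switching sequence, then the states it can visit form controlled invariant sets. Now consider a polynomial-time design procedure that reports success only when it has produced a safe controller. Unless P = NP, it must fail on some systems that have anchored controlled invariant ellipsoids. This holds whatever terminal sets and horizon it uses.

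## 5. Conclusion

When a point of each ellipsoid is given, the dual program of Legat, Tabuada and Jungers with a well-chosen common multiplier has the best worst-case guarantee that a polynomial-time search for ellipsoids can have, unless P = NP. It succeeds when $a^{-2}+b^{-2}\le1$, and the problem is NP-hard for every other pair of margins. Without the given points, it is NP-hard for all constant margins.

Our proof of the threshold uses input matrices that depend on the transition, and a number of inputs that grows as $(a,b)$ approaches the curve. We do not know the threshold for a single input or for a common input matrix. We also do not know the corresponding threshold for polynomial sets of a fixed higher degree.
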